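# Polyhedron Attention on the Line and Beyond: The Optimal Number of Parameters for Sobolev Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. proved that a Polyhedron Attention Module (PAM) approximates the unit ball of $W^{n,\infty}([0,1]^p)$ uniformly within $\epsilon$ using $O(\epsilon^{-p/n})$ parameters. We improve this order even for a single input variable. For fixed $n$, the optimal count on the line is $\Theta(\epsilon^{-1/n}/\log(1/\epsilon))$. The main step shows that $O(\omega^{9/10})$ splits reproduce $\omega$ periods of a Lipschitz function to fixed accuracy, although a PAM cannot compose functions. From the univariate result we then derive the optimal count for all integers $n,p\ge1$ and all $\epsilon\le1/2$, up to a factor $C^p$ with $C$ absolute. Throughout, trees may be unbalanced, weights are unrestricted real numbers, and every parameter is counted.

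## 1 Introduction

A PAM [1] is an oblique tree with overlapping splits. Each node has an affine value function, weighted by a product of clipped affine functions along its path. Theorem 4 of [1] approximates the Sobolev unit ball $F_{n,p}$ within $\epsilon$ using at most

$$2p^n(N+1)^p(p+n-1),\qquad N=\Big\lceil\Big(\frac{n!}{2^pp^n}\frac\epsilon2\Big)^{-1/n}\Big\rceil \tag{1}$$

parameters. The proof adds up local Taylor polynomials, following [2, 3]. The order $\epsilon^{-p/n}$ is optimal if the parameters must depend continuously on the target [4].

For ReLU networks and univariate Lipschitz targets, Yarotsky [3] saved a logarithmic factor by storing each local pattern once; see also [5]. This idea goes back to Lupanov [6]. The network first computes a sawtooth function, which sends many intervals to one, and then applies a stored pattern to its output. A PAM cannot do this, because every split reads the raw input. On the line, there is also no second coordinate along which a stored pattern could be reused.

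We replace composition by an algebraic identity. Our contributions are as follows.

- We express many shifts of a polynomial of degree $k$ as combinations of $O(\sqrt k)$ members of a small dictionary. As a result, a univariate PAM can oscillate polynomially more often than it has splits (Theorem 1).
- We determine the optimal parameter count on the line, up to absolute constants (Theorems 2 and 4). This is the central result.
- We reduce every dimension to the line, with a matching lower bound (Theorems 3 and 4). For fixed $n\ge2$ and $\epsilon\le 1/2$, the optimal count is $p^{p/2}e^{O(p)}$, whereas (1) is $2^{\Theta(p^2)}$.

The identity combines Kronecker substitution with interpolation along lines. Such devices are used to evaluate polynomials over finite fields [7, 8, 9]. Our grid of points and lines is the familiar one from incidence geometry [10]. The scale $\sqrt p\,\epsilon^{-1/n}$ appears in Krieg's work on recovery from function values [11], where it is shown to be sharp for even $n$, with constants depending on $n$. Our lower bound uses the sign-counting method of [12, 13].

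## 2 The Module and Its Parameter Count

Consider a finite rooted tree whose internal nodes, called *splits*, each have two children. A split $v$ carries $W_v\in\mathbb R^p$, $b_v\in\mathbb R$ and $U_v>0$. Its two outgoing edges carry the factors

$$\max\big(\min(\pm(W_v\mathbf x+b_v)+U_v,\;2U_v),\;0\big).$$

Let $a_v$ be the product of the factors from the root to $v$, and let $V_v$ be an affine function. As in [1], the output is

$$f_{PAM}(\mathbf x)=\sum_v a_v(\mathbf x)V_v(\mathbf x).$$

A tree with $s$ splits has $(3p+4)s+p+1$ parameters, and we count all of them. The count (1) omits fixed parameters and counts shared ones once, so our upper bounds also hold under that convention. Our lower bound concerns the full count. Trees need not be complete; completing one with value functions fixed at zero leaves its output unchanged.

For integers $n,p\ge1$, let $F_{n,p}$ consist of the functions on $[0,1]^p$ with $\|D^\alpha f\|_\infty\le1$ for all $|\alpha|\le n$. Let $P_{n,p}(\epsilon)$ be the least $P$ such that each $f\in F_{n,p}$ is uniformly within $\epsilon$ of a PAM with at most $P$ parameters.

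We assume $0<\epsilon\le1/2$ and write

$$E=\epsilon^{-1/n},\qquad \lambda=\frac{\log(1/\epsilon)}p,\qquad \Gamma=1+\frac{\log(1/\epsilon)}{n^2},$$

$$\Lambda=\begin{cases}pE,&n=1,\\ \sqrt{p/n}\;E,&2\le n\le p,\\ E+\lambda/\log(2+\lambda),&n>p.\end{cases}$$

Note that $1\le\Gamma\le E\le\Lambda$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3 Expression Capability of PAM

**Theorem 1.** *Let $\omega\ge1$ and $0<\delta\le1$. There is a tree with at most $C\delta^{-5/2}\omega^{9/10}$ splits on which, for every $1$-periodic, $1$-Lipschitz function $u$, some PAM approximates $u(\omega x)$ within $\delta$ on $[0,1]$.*

**Theorem 2.** *For $p=1$, all $n\ge1$ and all $\epsilon\le1/2$, we have $P_{n,1}(\epsilon)\le C\Lambda/\Gamma$. One tree serves all targets.*

**Theorem 3.** *For all $n,p\ge1$ and $\epsilon\le1/2$, we have $P_{n,p}(\epsilon)\le(C\Lambda)^p/\Gamma$. One tree serves all targets.*

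**Theorem 4.** *For all $n,p\ge1$ and $\epsilon\le1/2$, we have $P_{n,p}(\epsilon)\ge(c\Lambda)^p/\Gamma$, even though the tree may depend on the target.*

In particular, for fixed $n$ and $p$, including $p=1$,

$$P_{n,p}(\epsilon)=\Theta\Big(\frac{\epsilon^{-p/n}}{\log(1/\epsilon)}\Big)\qquad(\epsilon\to0).$$

## 4 Conclusion

Interactions of high order let a PAM reuse stored patterns at different places on the line. This gives the optimal univariate count, and through it the optimal multivariate count up to $C^p$. We do not claim that the exponent $9/10$ is optimal. Appendix G describes what the construction requires of the depth and the weights.

# Appendixes

**Contents**

- A. Deriving the construction rules
- B. Shifts of a polynomial are sparse combinations of a small dictionary
- C. Proof of Theorem 1
- D. Proof of Theorem 2
- E. Proof of Theorem 3
- F. Proof of Theorem 4
- G. Implementation Detail

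## A Deriving the construction rules

A function has *size at most $s$* if it is a uniform limit of PAMs on one tree with at most $s$ splits. Halving $\epsilon$ or $\delta$ changes our bounds only through their constants, so it suffices to approximate by such limits. For the same reason we may assume that Sobolev targets are smooth: contracting toward the center and mollifying shows that smooth members are uniformly dense in $F_{n,p}$.

A *ramp* is a function $\min(\max(L(\mathbf x),0),1)$ with $L$ affine.

**Lemma 1.** *Let $g,g'$ have sizes at most $s,s'$.*

1. *A linear combination of $g$ and $g'$ has size at most $s+s'+1$. A ramp times $g$ has size at most $s+1$.*
2. *A polynomial whose exponents lie in a finite downward closed set $\mathcal A$ has size at most $2(|\mathcal A|-1)$.*
3. *Let $u$ be a polynomial of degree at most $m$, or a continuous piecewise linear function with at most $m$ breakpoints. Then $u(x_i)g(\mathbf x)$ has size at most $2s+2m+5$.*

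*In each case the new tree depends only on the given trees and on $\mathcal A$ or $m$.*

**Proof:** With $U=1/2$, the two factors of a split are $r$ and $1-r$ for an arbitrary ramp $r$. Hence $rg+(1-r)g'$ has size at most $s+s'+1$. Scalars are absorbed by the value functions. Taking $r\equiv1/2$ or $g'=0$ gives part 1. Constant ramps are limits of nonconstant ones, so $W=0$ is never essential.

For part 2, choose a variable $x_i$ that occurs in $\mathcal A$ and write the polynomial as $g_0+x_ig_1$, with $g_0$ free of $x_i$. The two exponent sets are downward closed, and their cardinalities add up to $|\mathcal A|$. Since $x_i$ is a ramp on the cube, induction applies.

For part 3, let $u$ first be a polynomial, and put $w(t)=\prod_{j=1}^{m+2}(t+j)$. For small $\theta>0$, the polynomial $w+\theta u$ also has $m+2$ negative roots. On $[0,1]$, both are scalar multiples of products of $m+2$ ramps. Apply part 1 to $ug=((w+\theta u)g-wg)/\theta$.

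If $u$ is piecewise linear, write $u(t)=\sum_{j=1}^{m+2}\gamma_j(t-t_j)_+$ on $[0,1]$, using the knots $-1$ and $0$ for its affine part. For small $\theta$, each of

$$w_\pm(t)=\prod_{j=1}^{m+2}\big(1-\theta(\pm\gamma_j)_+(t-t_j)_+\big)$$

is a product of ramps. Moreover $(w_--w_+)/\theta\to u$ uniformly as $\theta\to0$. Apply part 1 again. □

## B Shifts of a polynomial are sparse combinations of a small dictionary

**Lemma 2.** *Let $q\ge2$ and $H\ge1$ be integers, and let $\pi$ be a polynomial of degree less than $q^2$. There is a list of at most $5q^2H$ polynomials of degree less than $q^2$ with the following property. For each $z\in[0,1]$ there is $t\in[z,z+2H^{-2}]$ such that $\pi(x-t)$ is a linear combination of $2q-1$ entries of the list. Neither $t$ nor the indices of these entries depend on $\pi$.*

**Proof:** Put

$$X(t)=\frac{1+t}H,\qquad Y(t)=H(2t+t^q).$$

The polynomials $X^iY^j$ with $0\le i,j<q$ have the distinct degrees $i+qj$. They therefore form a basis of the polynomials in $t$ of degree less than $q^2$. Expanding in this basis gives

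$$\pi(x-t)=G(x;X(t),Y(t)),\qquad G(x;a,b)=\sum_{0\le i,j<q}\pi_{ij}(x)a^ib^j,$$

with $\deg\pi_{ij}<q^2$. The list consists of the polynomials $G(\cdot\,;a,b)$ for integers $0\le a\le2q-2$ and $0\le b\le(2q+1)H$. It has at most $5q^2H$ entries.

Given $z$, put $\beta=\lfloor Y(z)\rfloor\in[0,3H]$. Let $\alpha$ be the least nonnegative integer with $\alpha X(z)+\beta\ge Y(z)$. Since $1/H\le X(z)\le2/H$, we have $\alpha\le H$ and

$$-2/H\le Y(z)-\alpha X(z)-\beta\le0.$$

On $[0,\infty)$, the derivative of $Y-\alpha X-\beta$ is at least $2H-1\ge H$. So this function has a zero $t\in[z,z+2H^{-2}]$.

The map $a\mapsto G(x;a,\alpha a+\beta)$ is a polynomial of degree at most $2q-2$. Let $L_0,\dots,L_{2q-2}$ be the Lagrange polynomials of the nodes $0,\dots,2q-2$. Interpolating at $X(t)$ and using $Y(t)=\alpha X(t)+\beta$ gives

$$\pi(x-t)=\sum_{a=0}^{2q-2}L_a(X(t))\,G(x;a,\alpha a+\beta). \tag{2}$$

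Every polynomial on the right belongs to the list. □

## C Proof of Theorem 1

*A fixed tree with at most $C\delta^{-5/2}\omega^{9/10}$ splits approximates $u(\omega x)$ within $\delta$ for every $1$-periodic, $1$-Lipschitz $u$.*

**Proof:** Set

$$\ell=\frac{\lceil\omega^{1/5}\rceil}\omega,\qquad q=\lceil C\delta^{-1/2}\omega^{1/10}\rceil,\qquad H=\big\lceil2\sqrt{\omega/\delta}\,\big\rceil.$$

Jackson's theorem says that an $L$-Lipschitz function on an interval $I$ is within $CL|I|/k$ of a polynomial of degree less than $k$. If the constant in $q$ is large enough, it gives a polynomial $\pi$ of degree less than $q^2$ with

$$|\pi(y)-u(\omega y)|\le\delta/2\qquad(|y|\le2\ell).$$

There are at most $2\omega^{4/5}$ points $z_j=j\ell$ in $[0,1]$. Let $\phi_j$ be their hat functions, with the last one continued by the value $1$ up to the right endpoint. These functions sum to $1$, and $\phi_j$ vanishes where $|x-z_j|>\ell$.

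Lemma 2 provides $t_j$ with $|t_j-z_j|\le\delta/(2\omega)\le\ell$. Since $\omega z_j$ is an integer, on the support of $\phi_j$ we have

$$|\pi(x-t_j)-u(\omega x)|\le\delta/2+\omega|t_j-z_j|\le\delta.$$

Thus $g=\sum_j\phi_j(x)\pi(x-t_j)$ has error at most $\delta$.

Now substitute (2) and collect the terms of each list entry $G$. This gives $g=\sum_G S_G\,G$, where $S_G$ is continuous and piecewise linear. It has at most three breakpoints for each $j$ that uses $G$, and each $j$ uses fewer than $2q$ entries. By Lemma 1, the size of $g$ is at most

$$C\big(q^2H\cdot q^2+q\,\omega^{4/5}\big)\le C\delta^{-5/2}\omega^{9/10}.$$

The indices used do not depend on $\pi$, so the tree does not depend on $u$. □

## D Proof of Theorem 2

We need two lemmas. The first stores about $\log N$ bits per split.

**Lemma 3.** *Let $Q\ge2$ and $N\ge Q^{1000}$ be integers. Let $\varphi:\mathbb R\to[-1,1]$ be $Q$-Lipschitz and supported in $[-1,1]$. Every function*

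$$\sum_{i=0}^Nc_i\varphi(Nx-i),\qquad |c_i|\le1,$$

*is within $1/Q$ on $[0,1]$ of a function of size at most $CN\log Q/\log N$. The tree depends only on $N$ and $Q$.*

**Proof:** Round the coefficients to multiples of $1/(4Q)$. This causes an error of at most $1/(2Q)$ and leaves at most $Q^5$ possible values. Cut the sequence into words $w_0,w_1,\dots$ of length

$$b=\Big\lfloor\frac{\log N}{500\log Q}\Big\rfloor\ge2,$$

padding the last word with zeros. There are at most $Q^{5b}\le N^{0.01}$ possible words. For a word $w$ and $r\in\{0,1\}$, define

$$u_w(y)=\sum_{i=0}^{b-1}w(i)\varphi(y-i),\qquad U_{w,r}(x)=\sum_{l\in r+2\mathbb Z}u_w(Nx-lb).$$

Let $\chi$ be the trapezoid equal to $1$ on $[-1,b]$ and to $0$ outside $(-2,b+1)$. The support of $u_w$ lies in $[-1,b]$ and $b\ge2$. Hence $U_{w,r}(x)\chi(Nx-lb)=u_w(Nx-lb)$ whenever $l\equiv r\pmod2$. The rounded function therefore equals

$$\sum_{w,r}U_{w,r}(x)\sum_{l\equiv r,\;w_l=w}\chi(Nx-lb). \tag{3}$$

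At most three trapezoids are nonzero at any point, so it suffices to approximate each $U_{w,r}$ within $1/(6Q)$.

We can write $U_{w,r}(x)=4bQ\,u(\omega x)$, where $\omega=N/(2b)$ and $u$ is $1$-periodic and $1$-Lipschitz. Apply Theorem 1 with $\delta^{-1}=24bQ^2\le24N^{0.01}$. It gives approximants of size at most $CN^{0.925}$, all on the same tree.

Divide each inner sum of (3) into batches of $B=\lceil N^{0.95}\rceil$ trapezoids, the last batch possibly smaller. There are at most $(N/b+1)/B+2N^{0.01}$ batches. By Lemma 1, a batch times its approximant has size at most $CB$. Always reserving the maximal number of batches fixes the tree. The total size is at most $C(N/b+N^{0.96})\le CN\log Q/\log N$. □

**Lemma 4.** *If $E\le n/(ep)$, then $F_{n,p}$ is approximated within $\epsilon$ by polynomials of degree less than $n$ and size at most $(C\Lambda)^p/\Gamma$, on a fixed tree.*

**Proof:** Here $n>p$ and $\Gamma\le1+(\log n)/n\le2$. For $k\le n$, the Taylor polynomial of degree less than $k$ has error at most $p^k/k!\le(ep/k)^k$.

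By assumption, $(ep/k)^k\le\epsilon$ for $k=n$. The same inequality holds for $k_0=\lceil Cp(1+\lambda/\log(2+\lambda))\rceil$. Indeed, for large $C$ the number $t=k_0/p$ satisfies $t/e\ge\sqrt{2+\lambda}$ and $t\ge2\lambda/\log(2+\lambda)$, so $t\log(t/e)\ge\lambda$.

Take $k=\min(n,k_0)$. By Lemma 1, the size is at most $2\binom{k+p}p\le2(e(1+k/p))^p\le(C\Lambda)^p$. □

**Theorem 2.** *We have $P_{n,1}(\epsilon)\le C\Lambda/\Gamma$, with one tree for all targets.*

**Proof:** By Lemma 4, we may assume $E>n/e$. Let $K$ be the least power of two with $K\ge2eE/n$, and put $K_j=2^{-j}K$. On the uniform grid of mesh $1/K_j$, multiply each hat function by the Taylor polynomial of $f$ of degree $n-1$ at its node. Call the sum $g_j$. It has size at most $CnK_j$, and

$$\|f-g_j\|_\infty\le\Big(\frac e{nK_j}\Big)^n\le2^{jn}\epsilon/2.$$

If $\Gamma\le C_*$, where $C_*$ is a large absolute constant, then $g_0$ suffices. Otherwise put $J=\lceil\log_2\Gamma\rceil$. We have $\log K\ge n(\Gamma-2)$, and therefore $\log K_j\ge n\Gamma/4$ for $j\le J$.

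For $j<J$, the difference $r_j=g_j-g_{j+1}$ is continuous and bounded by $2^{(j+1)n}\epsilon$. It is a polynomial of degree at most $n$ on each cell of mesh $1/K_j$. Put $\varphi_1(y)=(1-|y|)_+$, and $\varphi_a(y)=(y^a-y)\mathbb 1_{[0,1]}(y)$ for $2\le a\le n$. These functions are $n$-Lipschitz and bounded by $1$. We have

$$r_j(x)=\sum_{a=1}^n\sum_{i=0}^{K_j}c_{a,i}\,\varphi_a(K_jx-i),\qquad |c_{a,i}|\le C^n2^{(j+1)n}\epsilon.$$

Here the $c_{1,i}$ are nodal values, and the other $c_{a,i}$ are monomial coefficients on the rescaled cells. The bound holds because a polynomial of degree $n$ bounded by $1$ on $[0,1]$ has coefficients of modulus at most $C^n$.

Normalize the $n$ inner sums and apply Lemma 3 with $Q_j=C_1^{n(j+1)}$. For a large absolute integer $C_1$, this approximates $r_j$ within $2^{-j-2}\epsilon$. The hypothesis $K_j\ge Q_j^{1000}$ holds, since $\Gamma/4\ge1000J\log C_1$ once $C_*$ is large.

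Replace each $r_j$ by its approximant in $g_0=g_J+\sum_{j<J}r_j$. The result is within $\epsilon$ of $f$, and its size is at most

$$CnK_J+C\sum_{j<J}nK_j\frac{n(j+1)}{n\Gamma}\le\frac{CnK}\Gamma\le\frac{CE}\Gamma.$$

No tree used above depends on $f$. □

The two cases of this proof also show that, for all $n$ and $\epsilon\le1/2$, the class $F_{n,1}$ is approximated within $\epsilon$ with size at most

$$C(E/\Gamma+n). \tag{4}$$

## E Proof of Theorem 3

Let $p\ge2$ and $d=p-1$. We use a linear method in $d$ variables and apply (4) to its coefficients, which are functions of the remaining variable.

Given a grid in $[0,1]$, let $\phi_\nu$ be the tensor hat functions on $[0,1]^d$, with supports $B_\nu$. Let $T_{\nu,\alpha}$ be the tensor Chebyshev polynomials of $B_\nu$, so that $|T_{\nu,\alpha}|\le1$ on $B_\nu$. Put $\kappa=\lceil\sqrt{p/n}\rceil$ if $2\le n\le p$, and $\kappa=p/n$ otherwise.

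**Lemma 5.** *For each integer $K\ge8\kappa$ there are a grid with at most $2K$ points, a set $\mathcal A\subset\mathbb N_0^d$, and signed measures $\mu_{\nu,\alpha}$ on $[0,1]^d$ of total variation at most $C^{n+p}$, such that every smooth $f\in F_{n,d}$ satisfies*

$$\Big\|f-\sum_\nu\sum_{\alpha\in\mathcal A}\Big(\int f\,d\mu_{\nu,\alpha}\Big)\phi_\nu T_{\nu,\alpha}\Big\|_\infty\le(C\kappa/K)^n.$$

*Moreover $|\mathcal A|\le\min\{C^{n+p},\,C^p\max(1,n/p)^d\}$, and all entries of members of $\mathcal A$ are at most $n+C^p$.*

**Proof:** The $\phi_\nu$ form a partition of unity, so it suffices to approximate $f$ on each $B_\nu$. Let $\Pi$ truncate the Chebyshev expansion on $B_\nu$ to $\mathcal A$. Each Chebyshev coefficient is a functional of norm at most $2^d$.

Suppose first that $n=1$ or $n>p$. Take the uniform grid of mesh $1/K$ and $\mathcal A=\{|\alpha|<n\}$. Its cardinality $\binom{n-1+d}d$ obeys the stated bounds. The projection $\Pi$ has norm $1$ if $n=1$, and norm at most $2^d|\mathcal A|\le C^n$ if $n>p$. The Taylor error on $B_\nu$ is at most $(e\kappa/K)^n$, so $\Pi f$ has the required accuracy.

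Now let $2\le n\le p$. Put $\delta=1/K$, $h=\kappa\delta\le1/8$ and $\eta=\delta/\kappa$. Then

$$p\delta^2\le nh^2,\qquad p\eta\le nh. \tag{5}$$

The grid consists of the multiples of $\delta$, together with the multiples of $\eta$ within $2\delta$ of an endpoint. It has at most $2K$ points.

Fix $B_\nu$, and reflect coordinates so that its node lies in $[0,1/2]^d$. Call a coordinate *inner* if its side of $B_\nu$ has distance at least $\delta$ from $\{0,1\}$, and *outer* otherwise. Inner sides have length at most $2\delta$, and outer sides at most $2\eta$.

The operators below are convolutions, so they commute with derivatives. Their compositions move an inner coordinate by an amount in $[-\delta,\delta+2h]$, and an outer coordinate by an amount in $[0,\eta]$. All points used therefore lie in the cube, within $\ell_\infty$-distance $4h$ of the node.

**Step 1: Extrapolation.** For $k\ge1$, take the nodes $\tau_l=1-l/(2k)$ with $0\le l<k$. Their Lagrange weights at $0$ satisfy $|w_l|\le(2k)^{k-1}/(l!(k-1-l)!)$. Hence

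$$\sum_l|w_l|\le(4e)^k,\qquad\Big|u(0)-\sum_lw_lu(\tau_l)\Big|\le\frac{\max_{[0,1]}|u^{(k)}|}{k!}. \tag{6}$$

Let $Z_i$ be independent random variables with a fixed even smooth density supported in $[-1/2,1/2]$. Let $v$ be their variance.

**Step 2: Outer coordinates.** With $k=n$, define

$$R_0g(x)=\sum_lw_l\,\mathbb E\,g\Big(x+\tau_l\eta\sum_{i\text{ outer}}(Z_i+\tfrac12)e_i\Big).$$

By (5) and (6), $\|R_0\|\le C^n$ and $|f-R_0f|\le(p\eta)^n/n!\le(eh)^n$.

**Step 3: Inner coordinates.** Put $Y=\delta\sum_{i\text{ inner}}Z_ie_i$. Using $k$ nodes, define

$$S_kg(x)=\sum_lw_l\,\mathbb E\,g(x+\sqrt{\tau_l}\,Y),\qquad S_0=0.$$

We use the zero-bias identity [14]: $\mathbb E[Y_iG(Y_i)]=\mathbb E[Y_i^2]\,\mathbb E[G'(Y_i^*)]$. For symmetric $Y_i$, the variable $Y_i^*$ is a square-biased copy of $Y_i$ times an independent uniform variable on $[-1,1]$. It follows that

$$\frac d{d\tau}\mathbb E\,g(x+\sqrt\tau\,Y)=\frac12\sum_{i\text{ inner}}\mathbb E[Y_i^2]\;\mathbb E\,\partial_i^2g(x+\sqrt\tau\,Y^{(i)}),$$

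where $Y^{(i)}$ has $Y_i^*$ in place of $Y_i$. Its coordinates are again independent, symmetric and bounded by $\delta/2$, so the formula can be iterated. With (5) and (6), this gives

$$|(I-S_k)g|\le\frac{(p\delta^2)^k}{k!}\max_{|\beta|=2k}\sup|D^\beta g|\le e^nh^{2k}\max_{|\beta|=2k}\sup|D^\beta g|. \tag{7}$$

For even $n$, take $S=S_{n/2}$.

For odd $n$, we also need an operator of order three. For inner $i$, put $A_ig(x)=\mathbb E\,g(x+\delta Z_ie_i)$ and $\Delta_ig(x)=g(x+he_i)-g(x)$. Define

$$M_i=A_i\Big(I-\frac{v\delta^2}{2h^2}\Delta_i^2\Big),\qquad M=\prod_{i\text{ inner}}M_i.$$

Then $\|M_i\|\le1+n/p$. If $|\partial_i^3g|\le1$, Taylor's formula gives

$$A_ig-g=\tfrac12v\delta^2\partial_i^2g+O(\delta^3),\qquad h^{-2}A_i\Delta_i^2g=\partial_i^2g+O(h).$$

So $|(I-M_i)g|\le C\delta^2h$. If this holds for every inner $i$, telescoping yields

$$|(I-M)g|\le Ce^np\delta^2h\le C^nh^3.$$

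Define $S$ by $I-S=(I-S_{(n-3)/2})(I-M)$. Apply the last bound to the derivatives of $f$ of order $n-3$, and then use (7).

For both parities we obtain $|f-Sf|\le(Ch)^n$. Hence $R=R_0S$ satisfies $\|R\|\le C^n$ and $|f-Rf|\le(Ch)^n$ on $B_\nu$.

**Step 4: Truncation.** Let $q$ be the Taylor polynomial of $f$ of degree $n-1$ at the node. At every point used,

$$|f-q|\le(4ph)^n/n!\le C^ph^n.$$

Each term of $R$ convolves every coordinate with the density of $Z_i$, dilated by at least a quarter of the corresponding side length. The remaining factors, summed over all terms, have total variation at most $C^n$. Differentiate these densities and rescale $B_\nu$ to $[-1,1]^d$. Every derivative of $R(f-q)$ of order at most four in each variable is then bounded by $C^ph^n$.

Substitute $x_i=\cos\theta_i$ and integrate by parts. The Chebyshev coefficients of $R(f-q)$ are at most $C^ph^n\rho(\alpha)^{-4}$, where $\rho(\alpha)=\prod_i(1+\alpha_i)$.

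Take $\mathcal A=\{\rho(\alpha)\le A^p\}$ with a large absolute constant $A\ge2$. Since $\sum_\alpha\rho(\alpha)^{-2}\le2^p$, we have $|\mathcal A|\le(2A^2)^p$. The coefficients outside $\mathcal A$ sum in modulus to at most $C^ph^n(2/A^2)^p\le h^n$.

Finally, $Rq$ is a polynomial of degree less than $n$, and $\rho(\alpha)\le2^{|\alpha|}$, so $\Pi Rq=Rq$. Thus $\Pi Rf$ is the required approximant. Its coefficients are functionals of $f$ of norm at most $2^dC^n$. □

**Theorem 3.** *We have $P_{n,p}(\epsilon)\le(C\Lambda)^p/\Gamma$, with one tree for all targets.*

**Proof:** By Theorem 2 and Lemma 4, assume $p\ge2$ and $E>n/(ep)$. Then $\kappa E\ge1/e$. Apply Lemma 5 to $f(x_1,\cdot)$ with $K=\lceil C\kappa E\rceil$, so that the error is at most $\epsilon/2$. The number of terms is at most

$$(2K)^d|\mathcal A|\le C^p\Lambda^{p-1}.$$

Each coefficient $x_1\mapsto\int f(x_1,\cdot)\,d\mu_{\nu,\alpha}$ belongs to $C^{n+p}F_{n,1}$. Approximating all of them within $\epsilon/(2|\mathcal A|)$ adds an error of at most $\epsilon/2$. After normalization, accuracy $C^{-(n+p)}\epsilon$ suffices. By (4), each coefficient then costs at most

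$$C^pE/\Gamma+Cn\le C^pE/\Gamma,$$

where we used $n\Gamma=n+\log E\le(ep+1)E$.

The function $\phi_\nu$ is a product of at most $2d$ ramps. The function $T_{\nu,\alpha}$ is a product of $d$ univariate polynomials of degree at most $n+C^p$. By Lemma 1, multiplying by them keeps the size below $C^pE/\Gamma$.

The sum of all terms has size at most $(C\Lambda)^p/\Gamma$. Passing from splits to parameters costs a factor $O(p)$, which is absorbed. □

## F Proof of Theorem 4

We first prove a counting lemma and construct a bump function with small support. We use Bernstein's inequality: a bounded function with spectrum in $[-\sigma,\sigma]^p$ satisfies $\|D^\alpha g\|_\infty\le\sigma^{|\alpha|}\|g\|_\infty$.

**Lemma 6.** *Let $X\subset[0,1]^p$ be finite and nonempty, and let $A\ge2$. Suppose that $M$ members of $F_{n,p}$ are bounded by $A\epsilon$ on $X$, and that any two differ by at least $4\epsilon$ somewhere on $X$. Then*

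$$P_{n,p}(\epsilon)\ge\frac{c\log M}{\log(A|X|)}.$$

**Proof:** Put $P=P_{n,p}(\epsilon)$. At each point of $X$, compare the output of a PAM with each multiple of $\epsilon$ of modulus at most $(A+1)\epsilon$. This gives $m\le4A|X|$ signs. Approximants of different targets have different sign vectors.

Warren's bound [12], in the form given in [13], implies that $k$ real polynomials of degree at most $D$ in $P$ variables take at most $(8eDk)^P$ sign vectors in $\{-,0,+\}^k$.

There are at most $4^{P+1}$ trees to consider. For a fixed tree, all clipping decisions on $X$ are determined by the signs of $W_v\mathbf x+b_v\pm U_v$. These are at most $Pm$ linear functions of the parameters. Once their signs are fixed, each output is a polynomial of degree at most $P$ in the parameters. Applying the bound twice gives $M\le(CPm)^{2P}$.

If $P<m$, the claim follows. If $P\ge m$, use $M\le3^m$ instead. □

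**Lemma 7.** *For $1\le n\le p$ there is a function $\psi$ with $\psi(0)=1$ and $\|D^\alpha\psi\|_\infty\le C_0^{|\alpha|}$ for $|\alpha|\le n$, whose support $S$ satisfies $\operatorname{vol}(S-S)\le(CE/\Lambda)^p$. The constant $C_0$ is absolute.*

**Proof:** For $n=1$, take $\psi=(1-\|x\|_1)_+$. Then $\operatorname{vol}(S-S)=4^p/p!$.

For $n\ge2$, write $\operatorname{sinc}t=\sin t/t$ and put

$$\pi_{il}(x)=1-\operatorname{sinc}^2(2^{-l}x_i),\qquad s(x)=\sum_{i=1}^p\sum_{l\ge1}\pi_{il}(x).$$

Since $1-\operatorname{sinc}^2t\ge c\min(t^2,1)$, we have $s(x)\ge c\sum_i\log(1+x_i^2)$.

For $j\ge0$, let $N_j(x)$ be a sum of independent Bernoulli variables, with $8^j$ variables of mean $\pi_{il}(x)$ for each pair $(i,l)$. Its mean is $8^js(x)$. Put

$$L_j=(2-2^{-j})n,\qquad\chi_j(x)=\Pr\big(N_j(x)\le8^jL_j\big).$$

If only finitely many $l$ are kept, this probability is a polynomial of degree at most $8^j$ in each $\pi_{il}$. Its spectrum then lies in $[-2\cdot8^j,2\cdot8^j]^p$. The same holds for $\chi_j$, which is a bounded locally uniform limit of these truncations.

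Let $\gamma=2^{-j-2}n$, half the distance from $L_j$ to $L_{j+1}$. For a sum of independent Bernoulli variables with mean $\mu$, the lower and upper tails at distance $t$ are at most $e^{-t^2/(2\mu)}$ and $e^{-t^2/(2\mu+2t/3)}$. Apply the first bound to $\chi_j$ if $s(x)\ge L_j+\gamma$. Otherwise apply the second to $1-\chi_{j+1}$. In both cases,

$$\chi_j(1-\chi_{j+1})\le\exp\big(-8^j\gamma^2/(4n)\big)=\exp(-2^jn/64).$$

Define

$$\psi=\prod_{j\ge0}\chi_j=\chi_0-\sum_{j\ge0}\chi_0\cdots\chi_j(1-\chi_{j+1}).$$

Then $0\le\psi\le1$ and $\psi(0)=1$. The $j$-th summand has spectrum in $[-19\cdot8^j,19\cdot8^j]^p$. For $1\le k=|\alpha|\le n$, Bernstein's inequality gives

$$\|D^\alpha\psi\|_\infty\le2^k+\sum_{j\ge0}\big(19\cdot8^je^{-2^j/64}\big)^k\le C_0^k.$$

If $s(x)>2n$, then $\chi_j(x)\to0$, so $\psi(x)=0$. Since $1+(a-b)^2\le(1+a^2)^2(1+b^2)^2$, the set $S-S$ lies in $\{\sum_i\log(1+x_i^2)\le Cn\}$. Using $(1+y^2)^{p/n}\ge1+py^2/n$, we obtain

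$$\operatorname{vol}(S-S)\le e^{Cp}\Big(\int_{\mathbb R}(1+y^2)^{-p/n}dy\Big)^p\le\big(C\sqrt{n/p}\big)^p.\qquad\square$$

**Theorem 4.** *We have $P_{n,p}(\epsilon)\ge(c\Lambda)^p/\Gamma$.*

**Proof:** **Case $n\le p$.** Put $\omega=(2\epsilon)^{-1/n}/C_0$. Choose a maximal set of centers $z\in[0,1]^p$ for which the sets $z+S/\omega$ are disjoint. The sets $z+(S-S)/\omega$ cover the cube. By Lemma 7, we can therefore keep a set $X$ of exactly $\lceil(c\Lambda)^p\rceil$ centers.

All $2^{|X|}$ functions

$$2\epsilon\sum_{z\in X}\pm\psi(\omega(x-z))$$

belong to $F_{n,p}$ and satisfy Lemma 6 with $A=2$. Also $\log(2|X|)\le Cp(\log(2p)+n\Gamma)\le Cp^2\Gamma$. The factor $p^2$ is absorbed into $c^p$.

**Case $n>p$.** Let $V$ be either of two spaces of dimension $m^p$: the span of the functions $\prod_i\cos(\pi\alpha_ix_i)$ with $0\le\alpha_i<m$, or the polynomials of degree less than $m$ in each variable. By Bernstein's inequality, after a cosine substitution in the second case, there is a grid $X$ of at most $(Cpm)^p$ points with $\|g\|_\infty\le2\max_X|g|$ on $V$.

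Suppose that $A\ge16$ and that every $g\in V$ with $\|g\|_\infty\le2A\epsilon$ lies in $F_{n,p}$. By comparing volumes, the ball $\{\max_X|g|\le A\epsilon\}$ contains at least $(A/4)^{m^p}$ functions that are $4\epsilon$-separated on $X$. Lemma 6 gives

$$P_{n,p}(\epsilon)\ge\frac{c\,m^p}{1+p\log(Cpm)/\log A}. \tag{8}$$

We apply (8) twice. Whenever the chosen $m$ is zero, the asserted bound follows from $P_{n,p}(\epsilon)\ge1$.

For the cosine space, take $A=16^n$ and $m=\lfloor E/(32\pi)\rfloor$. Derivatives up to order $n$ are at most $2A\epsilon(\pi m)^n\le1$. The denominator of (8) is at most $Cp^2\Gamma$. Hence $P_{n,p}(\epsilon)\ge(cE)^p/\Gamma$.

For the polynomial space, take $A=\epsilon^{-1/2}/2$ and $m=\lfloor c\lambda/\log(2+\lambda)\rfloor$ with $c$ small. Markov's inequality bounds each differentiation by a factor $2m^2$, and derivatives of order above $pm$ vanish. So every derivative is at most $2A\epsilon(2m^2)^{pm}\le1$. If $m\ge1$, then $\lambda$ is large, so $A\ge16$ and $\log A\ge p\lambda/4$. The denominator of (8) is then at most $Cp$. Hence $P_{n,p}(\epsilon)\ge(c\lambda/\log(2+\lambda))^p$.

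The larger of these two bounds is at least $(c\Lambda)^p/\Gamma$. □

## G Implementation Detail

The results concern representation and give no guarantee for training. Lemmas 1 and 2 rely on cancellation between large terms, and we prove no bound on the weights. The parameters depend discontinuously on the target, which is unavoidable at this rate [4].

Our trees are also deep. On the line, some growth of the depth is necessary. Consider a sum of univariate PAMs with $s$ splits in total and at most $D$ splits on any path. It has at most $2s+1$ polynomial pieces, each of degree at most $D+1$. For $\omega=(2\epsilon)^{-1/n}$, the target $2\epsilon\cos(\omega x)$ belongs to $F_{n,1}$. Any approximant alternates in sign at $\lfloor\omega/\pi\rfloor+1$ points, and each piece contains at most $D+2$ of them. Therefore

$$(2s+1)(D+2)\ge(2\epsilon)^{-1/n}/\pi.$$

Sums of trees of bounded depth, such as those behind (1), thus cannot improve the order $\epsilon^{-1/n}$ on the line.
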